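# Sharp Inference in First-Price Auctions with Unknown Information Can Require Exponentially Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syrgkanis, Tamer and Ziani (2017) use a linear program to obtain sharp bounds on the mean of a common value when the bidders' information is unrestricted, and they give a finite sample confidence interval for these bounds. We ask how far that interval can be improved. We consider first-price auctions with a fixed number $n$ of bidders, and with values and bids in $\{0,\dots,H\}$ for large $H$. Suppose that ties are broken uniformly and $n\ge2$, or by a fixed priority and $n\ge3$. We construct a bid distribution that identifies the mean to within three bid increments. Yet at this distribution every uniformly valid confidence interval has length of order $H$, with constant probability, unless $2^{\Omega(H^2)}$ auctions are observed. Conversely, the interval of Syrgkanis, Tamer and Ziani comes within $\varepsilon H$ of the sharp bounds, in expectation, after $2^{O(H^2)}/\varepsilon^2$ auctions. It is therefore optimal in the worst case, up to the constant in the exponent. With two bidders and priority tie-breaking, polynomially many auctions suffice.

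## 1 Introduction

An analyst of auction data seldom knows what the bidders knew. Bergemann and Morris (2016) showed that the outcomes which arise in equilibrium under some information structure are the Bayes-correlated equilibria (BCE). Bergemann, Brooks and Morris (2017) used this to bound revenue in first-price auctions. Syrgkanis, Tamer and Ziani (2017), henceforth STZ, turned to inference. They showed that the distribution of bids determines a sharp interval for the mean common value, and that its endpoints solve linear programs.

STZ also construct a confidence interval from $N$ auctions. With values and bids in $\{0,\dots,H\}$, they relax each best-response constraint by an amount of order $H\sqrt{\log H/N}$. They prove coverage, but they do not bound the length of the resulting interval. Their tolerance is small relative to $H$ once $N$ is large relative to $\log H$. One might therefore expect that this procedure, or a refinement of it, comes close to the sharp bounds in samples of moderate size.

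We show that, in the worst case, no procedure does. Fix the number of bidders $n$ and let $H$ be large. Require coverage under every value distribution and information structure, and ask that the interval overshoot the sharp bounds by at most $\varepsilon H$ in expectation. For $\varepsilon$ below an absolute constant, the number of auctions needed is as follows.

| | $n=2$ | $n\ge3$ |
|---|---|---|
| Uniform tie-breaking | $2^{\Theta(H^2)}/\varepsilon^2$ | $2^{\Theta(H^2)}/\varepsilon^2$ |
| Priority tie-breaking | at most $\mathrm{poly}(H)/\varepsilon^2$ | $2^{\Theta(H^2)}/\varepsilon^2$ |

The STZ interval attains all four upper bounds. The lower bounds hold at a distribution that nearly point identifies the mean, and under which every bid profile in the support has probability at least $H^{-10}$. With two bidders this distribution is symmetric.

The lower bound rests on a chain of indifferences. If a loser is indifferent to raising her bid, the total value on certain bid profiles cannot be any higher. If a winner is indifferent to lowering his bid, the total value on other profiles cannot be any lower. Alternating these statements determines the values one after another. But a little slack in the first constraint passes along the chain and grows geometrically. With two bidders it grows because lowering a bid to a tie gives up only half of the item. With three it grows because one profile enters the constraints of two losers. Since each bid has $H$ deviations, we can fit order $H^2$ links into the chain.

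The closest work, after STZ, concerns inference on linear programs. Voronin (2025) shows that the value of a general program with estimated coefficients has no uniformly consistent estimator. In our problem a change of variables makes the constraint matrix known, as in Fang, Santos, Shaikh and Torgovitsky (2023). The rate is then $N^{-1/2}$ for each $H$, with a constant governed by an error bound of the kind introduced by Hoffman (1952). We show that auctions make this constant as large as determinant bounds allow, up to a factor in the exponent.

Barbara, Poiani, Bernasconi and Celli (2026) find minimax rates for learning the bimatrix games consistent with Nash play. Their rates are polynomial in the number of actions unless some actions are very rare. Rare actions play no role in our example. We know of no earlier sample size lower bound for the STZ model.

Chains that repeatedly multiply a quantity are a standard source of ill-conditioned programs. The contrast in the table also has classical counterparts. Network flow programs are well conditioned, whereas flows with equality side constraints (Itai, 1978) and three-way transportation problems (De Loera and Onn, 2006) encode all linear programs. The work here is to realize a chain of maximal order of length in an exact auction equilibrium, and to make it move the mean by a constant fraction of its range.

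Section 2 defines the model and the inference question. Section 3 constructs the example. Section 4 proves the lower and upper bounds. The Appendix proves two lemmas used in the construction.

## 2 Bayes-Correlated Equilibria of Common Value Auctions

There are $n\ge2$ bidders. The common value $v$ and the bids lie in $B=\{0,\dots,H\}$, as in the Monte Carlo design of STZ. At the bid profile $\mathbf b$, bidder $i$ wins with probability $w_i(\mathbf b)$ and has payoff $w_i(\mathbf b)(v-b_i)$. Under *uniform* tie-breaking the highest bidders are equally likely to win. Under *priority* tie-breaking the highest bidder with the smallest index wins.

Payoffs depend on the joint distribution of $(v,\mathbf b)$ only through $p(\mathbf b)=\Pr[\mathbf b]$ and $y(\mathbf b)=p(\mathbf b)\,\mathbb E[v\mid\mathbf b]$. Every $y$ with $0\le y\le Hp$ can occur, even with $v\in\{0,H\}$. Call a bidder $i$ together with a bid $b$ a *type*. If this type bids $a$, its payoff, weighted by its probability, is

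$$
u_{i,b}(a)=\sum_{\mathbf b:\,b_i=b}w_i(a,\mathbf b_{-i})\big(y(\mathbf b)-a\,p(\mathbf b)\big).
$$

**Definition 1.** A pair $(p,y)$ with $0\le y\le Hp$ is an *equilibrium* if

$$
u_{i,b}(a)-u_{i,b}(b)\le0\qquad\text{for all } i,b,a. \tag{1}
$$

These are the BCE constraints. By Bergemann and Morris (2016), they hold exactly when the outcome arises in a Bayes-Nash equilibrium under some information structure. They are homogeneous, so we may work with masses $p$ that do not sum to one. A mixture of equilibria is an equilibrium.

### 2.1 The Inference Question

Let $\Phi$ be the set of probability distributions $\phi$ on $B^n$ for which some $(\phi,y)$ is an equilibrium. For $\phi\in\Phi$, the sharp identified set for $\mathbb E[v]$ is

$$
I(\phi)=[L(\phi),U(\phi)]=\Big\{\sum_{\mathbf b}y(\mathbf b):(\phi,y)\text{ is an equilibrium}\Big\}.
$$

The analyst observes $N$ independent bid profiles drawn from $\phi$. Fix $\delta\in(0,1/4]$.

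**Definition 2.** A confidence interval $\hat I$ is *valid* if $\Pr_\phi[\mu\in\hat I]\ge1-\delta$ for all $\phi\in\Phi$ and $\mu\in I(\phi)$. Its *excess* is $e(\hat I,\phi)=\sup_{\mu\in\hat I}\operatorname{dist}(\mu,I(\phi))$, or zero if $\hat I$ is empty.

Validity is weaker than covering the whole identified set, so our lower bounds apply to both notions of coverage.

## 3 Two Nearly Identical Bid Distributions

We treat two cases together.

- **Case I:** uniform tie-breaking and $n\ge2$.
- **Case II:** priority tie-breaking and $n\ge3$.

**Theorem 1.** *There are absolute constants $c>0$ and $H_0$ with the following property. In Case I or II, for every $H\ge H_0$, there are $\phi_0,\phi_1\in\Phi$ such that:*

1. *$U(\phi_0)-L(\phi_0)\le3$.*
2. *$|\phi_1(\mathbf b)-\phi_0(\mathbf b)|\le2^{-cH^2}\phi_0(\mathbf b)$ for all $\mathbf b$, and $\phi_0\ge H^{-10}$ on its support.*
3. *$L(\phi_1)\le L(\phi_0)-cH$ in Case I, and $U(\phi_1)\ge U(\phi_0)+cH$ in Case II.*

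*If $n=2$, both distributions are symmetric in the bidders.*

The rest of this section proves the theorem. We take $H$ large, and $O(\cdot)$ hides absolute constants.

### 3.1 Rows, Columns and Cutoffs

Let $g=\lfloor H/20000\rfloor$ and let $a_0$ be the least odd integer with $a_0\ge H/2$. Certain odd bids in $[a_0+2g,\,a_0+14g+6]$ will be called *columns*. Certain other bids, all at least $6$, will be called *rows*. A *line* is a row or a column.

We build the equilibrium from *cells* $(x,z)$, each with a mass and a value. There are four kinds:

- A *high* cell has a column $x$, a row $z<x$, and value $H$.
- A *low* cell has a column $x$, a row $z<x$, and value $0$.
- A *tie* is a cell $(z,z)$ for a row $z$, with value $z$.
- A *base* is a cell $(x,0)$ for a column $x$.

Each cell is placed on one or two bid profiles. On each of them, $p$ is the mass of the cell and $y$ is its mass times its value.

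- In Case I the profiles are $(x,z,0,\dots,0)$ and $(z,x,0,\dots,0)$. For a tie these are a single profile.
- In Case II, high cells and bases are placed on $(z,z,x,0,\dots,0)$. Low cells and ties are placed on both $(z,0,x,0,\dots,0)$ and $(0,z,x,0,\dots,0)$.

Rows are types of bidders 1 and 2. Columns are types of bidders 1 and 2 in Case I, and of bidder 3 in Case II. The payoff of a line from bidding $a$ is

$$
u(a)=\sum_e\chi(a-r_e)\,p_e\,(m_e-a). \tag{2}
$$

The sum is over the cells $e$ of the line, with mass $p_e$, value $m_e$ and rival bid $r_e$. The rival bid is $x$ for a row and $z$ for a column. The function $\chi$ is $1$ on positive arguments and $0$ on negative ones. In Case I, $\chi(0)=1/2$, except that a tie at bid zero has weight $1/n$. In Case II, $\chi(0)=1$ for rows and $\chi(0)=0$ for columns. **In Case II, every sum over a column counts each low cell twice.**

Each line will have a *target* $u^*$, which is to be its equilibrium payoff. Rows have target zero. A *cutoff* is a designated deviation $t$ with $u(t)=u^*$.

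The first lemma creates cutoffs at chosen places and leaves room at the other deviations.

**Lemma 2 (Padding).** *Consider a row $z$ or a column that so far has only high and low cells, of total mass $W>0$. Put $F=HW$ and $M=6F$. Let $(r,u^*)=(z,0)$ for a row and $(r,u^*)=(0,M)$ for a column. Take $r<q_1<\dots<q_m\le0.6H$ with consecutive gaps at least $5$. Let $t_j$ be the least bid with $\chi(t_j-q_j)=1$.*

*Add a cell of mass $M$ and value $r$ at rival bid $r$. One can then add high cells, called pads, at the rival bids $q_j$ so that*

$$
u(t_j)=u^*\ \text{ for all } j,\qquad u(a)=0\ \text{ for } a\le r,\qquad u(a)\le u^*-F\ \text{ for all other } a.
$$

*Each pad has mass at least $W$, and the total added mass is at most $3M$.*

The second lemma makes a column's own bid optimal.

**Lemma 3 (Ladder).** *Suppose that the cells of column $x$ have rival bids below $a_0$ and total mass $W$. Suppose also that $\max_{a\le a_0}u(a)=u^*$ and $u^*-u(a_0)\ge(x-a_0)W$.*

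*One can add high cells, called rungs, at all even rival bids between $a_0$ and $x$ so that $u(x)=u^*=\max_a u(a)$. The rungs have a common mass $\rho$ with $4W/H\le\rho=O(W/H)$. They do not change $u(a)$ for $a\le a_0$.*

Both lemmas are proved in the Appendix.

### 3.2 The Baseline Equilibrium

The equilibrium has two parts. A *chain* of very light cells multiplies slack by $(3/2)^{g^2}$. An *amplifier* of heavier cells turns the result into a change in the mean.

**Step 1: the chain.** Put $\tau=H^{-8}$ and $K=g^2$, and define the columns

$$
J=a_0+6g,\qquad G_j=J+8j,\qquad T_j=G_j+4\qquad(1\le j\le g).
$$

Number the pairs $(h,j)\in\{1,\dots,g\}^2$ by $k=1,\dots,K$. Here $h$ runs from $g$ down to $1$, and for each $h$ the index $j$ runs from $1$ up to $g$. For the $k$th pair, let $z_k=10h+8$ if $j=1$ and $z_k=10h+1$ otherwise. Let $z_{K+1}=8$.

Link $k$ consists of four cells, in this order:

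$$
(G_j,z_k)\text{ low},\qquad(G_j,10h)\text{ high},\qquad(T_j,10h)\text{ low},\qquad(T_j,z_{k+1})\text{ high}. \tag{3}
$$

The chain consists of links $1,\dots,K$, followed by the low cell $(J,8)$. All these cells have mass $\tau$.

**Step 2: padding.** Apply Lemma 2 to the following lines, rows first.

| Line | Positions of the pads |
|---|---|
| Row $10h$, for $1\le h\le g$ | $T_j+2$, for $1\le j\le g$ |
| Row $10h+1$, for $1\le h\le g$ | $G_j+2$, for $2\le j\le g$ |
| Row $10h+8$, for $0\le h\le g$ | $T_g+2$ |
| Column $G_j$ | $10h-1$, for $1\le h\le g$ |
| Column $T_j$ | $10h-4$, for $1\le h\le g$ |
| Each column that holds pads of rows | $6$ |

Thus $G_j$ has cutoffs $10h$, and $T_j$ has cutoffs $10h-3$. The columns in the last group have cutoff $7$. The total mass so far is $O(H^4\tau)=O(H^{-4})$.

**Step 3: the amplifier.** Define columns $A_k=J-4k+2$ and $D_k=J-4k$, and rows $\beta_k=a_0-2g-3+2k$ and $\alpha_k=\beta_k-1$. Note that $\beta_{g+1}=a_0-1$.

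Add a base $(J,0)$ of mass $13$ and value $2$, and a high cell $(J,\beta_1)$ of mass $12$. For $1\le k\le g$, add the cells below. The last entry of each row of the table is used only in Section 3.4.

| Case | Cell | Kind | Mass | Change in $y$ |
|---|---|---|---|---|
| I | $(A_k,\beta_k)$ | low | 11 | $+\gamma_k$ |
| I | $(A_k,\alpha_k)$ | high | 10 | $-2\gamma_k$ |
| I | $(A_k,\beta_{k+1})$ | high | 4 | $0$ |
| I | $(D_k,\alpha_k)$ | low | 9 | $+\gamma_{k+1}$ |
| I | $(D_k,\beta_{k+1})$ | high | 8 | $-\gamma_{k+1}$ |
| II | $(A_k,\beta_k)$ | low | 11 | $+\gamma_k$ |
| II | $(A_k,\beta_{k+1})$ | high | 12 | $-\gamma_{k+1}$ |

All bids in this table lie within $H/1000$ of $H/2$. Measure payoffs in units of $H/2$. At such a price, winning a high cell adds its mass to (2) and winning a low cell subtracts its mass, with a total error below $0.07$ units per line.

As $a$ increases from $0$ to $a_0$, the column payoffs pass through the following values, up to that error.

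| Column | Successive payoffs | Cutoff | Target |
|---|---|---|---|
| $A_k$, Case I | $0,\ 5,\ 4.5,\ -1,\ 1,\ 3$ | $\alpha_k$ | $u(\alpha_k)$, about $5$ units |
| $D_k$, Case I | $0,\ -4.5,\ -9,\ -5,\ -1$ | $1$ | $0$ |
| $A_k$, Case II | $0,\ -22,\ -10$ | $1$ | $0$ |

For the first of these columns, every $a\le a_0$ other than the cutoff falls short of the target by at least $H/6$. For the other two, the same holds for every $a\le a_0$ that wins with positive probability.

Column $J$ has target $13$ (in the original units) and cutoff $1$. Indeed, $u(0)\le u(1)=13$ and $u(a)\le0$ for $2\le a\le a_0$. Moreover $u(a_0)\le26-H/2$.

Now let $z$ be one of the rows $\alpha_k$ or $\beta_k$ in use, with $k\le g$. It has one low cell, followed at larger columns by high cells whose total mass is larger by one. The last high cell has mass at least $4$. Let $t$ be the least bid that wins all these cells for sure. The bid $t$ earns about one unit, and $t-z\ge2g$. Add the tie whose mass makes $u(t)=0$. This mass lies between $1$ and $O(1)$. We declare $t$ a cutoff.

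Bids above $t$ have negative payoff. A bid below $t$ that wins the low cell with positive probability loses at least $H/6$. To see this, note that it either wins no high cell, or wins the low cell for sure and forgoes at least half of the last high cell. All remaining bids win at most the tie and earn at most zero.

**Step 4: completion.** Apply Lemma 3 to every column. For a padded column, all rival bids are at most $10g+8$, so

$$
u^*-u(a_0)\ge(a_0-10g-9)W\ge(x-a_0)W.
$$

For $J$, $A_k$ and $D_k$ we have $u^*-u(a_0)\ge H/6$, while $W\le34$ and $x-a_0\le H/1000$. The hypothesis of the lemma therefore holds for every column.

Some rows still have no tie. They are $\beta_{g+1}$ and the rows that hold rungs or pads of columns. Give each a tie whose mass is $H$ times the largest mass in that row. A deviation from $z$ to $a>z$ wins at most $a-z$ cells other than the tie, and it loses $a-z$ per unit of mass on the tie. Hence it is unprofitable.

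The total mass so far is $O(H)$. Here we use that each rung has mass $O(1/H)$, so each row of rungs receives a tie of mass $O(1)$. Finally, give the profile $(0,\dots,0)$ value zero and mass $C_0H$. The constant $C_0\ge100$ is chosen so that this exceeds the mass of all other profiles by at least one.

Call the result $(p^0,y^0)$. Every line is best responding, and two kinds of types remain.

- A type that bids zero earns zero. A bid $a\ge1$ loses $aC_0H$ on the zero profile. If $a<H/2$, the only other cells it can win are ties with value at most $a$. If $a\ge H/2$, it gains at most $H-a\le a$ per unit of other mass. Neither deviation is profitable.
- In Case II, bidder 3 bids $z$ on the tie $(z,z)$ and loses. She can win only by paying more than the value $z$.

Thus $(p^0,y^0)$ is an equilibrium. Its total mass $S$ satisfies $100H\le S=O(H)$. Set $\phi_0=p^0/S$. Every cell has mass at least $\tau$, so $\phi_0\ge H^{-10}$ on its support.

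### 3.3 The Identified Set at the Baseline

Let $(p^0,y)$ be any equilibrium. In Case I, we may average $y$ with its image under the exchange of bidders 1 and 2. This preserves both equilibrium and the mean, so we assume that $y$ is symmetric in these bidders. In Case II, each statement about a row applies to bidders 1 and 2 separately.

Put $d=y-y^0$. Then $d\ge0$ on low cells and $d\le0$ on high cells. Also $d\ge0$ on ties, since row $z$ can earn zero by bidding $z-1$.

At a cutoff $t$, constraint (1) holds with equality for $y^0$. Therefore

$$
\text{row } z:\quad\sum_{z<x\le t}d(x,z)\le0,\qquad\qquad
\text{column } x:\quad\sum_{z\ge t}\big(1-\chi(t-z)\big)\,d(x,z)\ge0. \tag{4}
$$

In the row inequality we dropped the nonnegative term of the tie. We also used that, in Case I, a row's cutoff is even and so is not a column.

Call a cell *pinned* if $d=0$ on it. The signs of $d$ give two rules:

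- If all high cells in a row inequality are pinned, so are its low cells.
- If all low cells in a column inequality are pinned, so are its high cells.

The columns that hold pads of rows have no low cells. Their cutoff $7$ therefore pins all pads of rows.

Next follow the chain in order. For a low cell, use the first cutoff of its row above it. For a high cell in link $(h,j)$, use the cutoff $10h$ of $G_j$ or the cutoff $10h-3$ of $T_j$. By (3) and the table in Step 2, the inequality involves only that cell, earlier cells of the chain, pads and rungs. By induction, the whole chain is pinned.

Column $J$ now pins $(J,\beta_1)$. Then use the lines $\beta_k,A_k,\alpha_k,D_k$ in Case I, or $\beta_k,A_k$ in Case II, in this order for $k=1,\dots,g$. This pins every cell in the table of Step 3. Every column has now been used, so all rungs are pinned too.

It remains to consider bases, pads of columns, ties and the zero profile. The profiles that carry bases or pads of columns have total mass at most $27$.

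In Case I, the deviation of row $z$ to $z+1$ wins the tie and possibly half of a rung. That rung is pinned, so it contributes a nonnegative amount. On the tie we obtain

$$
y-(z+1)p^0\le\tfrac12(y-zp^0),\qquad\text{that is,}\qquad y\le(z+2)p^0 .
$$

In Case II, the deviation of bidder 3 from $z$ to $z+1$ bounds the average value on the tie by $z+1$. In both cases, the deviation of bidder $n$ from $0$ to $1$ gives $y-p^0\le y/2$ on the zero profile.

The average value on each tie, and on the zero profile, thus lies in a fixed interval of length two. Hence

$$
U(\phi_0)-L(\phi_0)\le2+27H/S\le3.
$$

This proves part 1 of the theorem.

### 3.4 The Perturbed Equilibrium

Put

$$
s_k=\tau\,(2/3)^{K+1-k},\qquad\gamma_k=\min\{2^{k-1}\tau,\ H/20\}.
$$

Increase the mass of the tie in row $z_1$ by $s_1$, keeping its value equal to $z_1$. This is the only change in $p$. Change $y$ on each profile of the following cells:

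- On the four cells of link $k$, add $s_k,\ -s_{k+1},\ s_{k+1},\ -s_{k+1}$, in the order (3).
- On $(J,8)$ add $\tau$, and on $(J,\beta_1)$ add $-\tau$.
- On the cells in the table of Step 3, add the amounts shown there.

Call the result $(p^1,y^1)$. Clearly $0\le y^1\le Hp^1$. We now check (1).

The changes in $y$ on high and low cells alter the gain from a deviation by at most the sum of their absolute values in the line. They do not alter a column's gain from any $a\ge a_0$, since that bid wins every changed cell. They do not alter the gain of row $z$ from any $a\le z$.

*Padded lines.* The absolute changes sum to at most the $F$ of Lemma 2, so only cutoffs need checking.

At a cutoff of a row the changes cancel in pairs, except in row $z_1$. There the gain rises by $s_1$, and the added mass on the tie lowers it by $s_1(t-z_1)\ge s_1$.

For columns we must check the second inequality in (4). At a cutoff of $T_j$, each link contributes zero in Case I and a positive amount in Case II. At a cutoff of $G_j$ in Case II, each link $k$ contributes $2s_k-s_{k+1}>0$. In Case I, at the cutoff of $G_j$ that belongs to link $k$, the high cell of that link has weight one half. The sum in (4) is

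$$
s_k-\tfrac12s_{k+1}+\sum_{m\ge1,\ mg<k}\big(s_{k-mg}-s_{k-mg+1}\big)
\ \ge\ s_k\Big(\tfrac14-\tfrac12\sum_{m\ge1}(2/3)^{mg}\Big)\ \ge\ 0 .
$$

*Column $J$.* Its changes have a nonnegative sum, which handles $a\le1$. Every other $a\le a_0$ had slack at least $13>3\tau$.

*The other amplifier lines.* The absolute changes in a line sum to at most $3H/20<H/6$. By Step 3, only the following deviations need checking.

- For $A_k$ in Case I, the sum (4) at the cutoff is $\gamma_k-\frac12\cdot2\gamma_k=0$.
- For a column with target zero, bids that never win remain unprofitable if the changes have a nonnegative sum. That sum is $0$ for $D_k$, and it is $2\gamma_k-\gamma_{k+1}\ge0$ for $A_k$ in Case II.
- For a row, bids that win no changed cell are unaffected. Bids that win all of them gain the sum of the changes. That sum is $\gamma_{k+1}-2\gamma_k\le0$ for $\alpha_k$, and it is $0$ for $\beta_k$ with $k\le g$.

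*The remaining types.* In row $\beta_{g+1}$ values only fall, and the other rows are unchanged. The arguments in Step 4 for types that are not lines still apply, since the ties and the zero profile keep their values.

Thus $(p^1,y^1)$ is an equilibrium. Let $\phi_1$ be $p^1$ normalized. The tie in row $z_1$ had mass $6H\tau$, and $s_1=\tau(2/3)^K$. Hence $|\phi_1-\phi_0|\le(2/3)^{g^2}\phi_0$ at every profile. This proves part 2.

Finally, the cells in the table of Step 3 change $\sum y$ by

$$
-2\sum_{k=1}^g\gamma_k\quad\text{in Case I},\qquad\qquad\sum_{k=1}^g(2\gamma_k-\gamma_{k+1})\quad\text{in Case II}.
$$

All terms of both sums are nonnegative, and they equal $H/20$ once $k\ge1+9\log_2H$. The change therefore has magnitude at least $gH/40$. The other changes in $\sum y$, and the change in total mass, are $O(H\tau)$. Since $S=O(H)$, the mean moves by $\Omega(H)$, downward in Case I and upward in Case II. Together with part 1, this proves part 3. ∎

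**Remark 1 (Approximate best responses).** Suppose that we change $y$ as above but add no mass to the tie. The bid distribution is then exactly $\phi_0$. Only row $z_1$ can gain by deviating, and conditional on its bid it gains at most $2^{-cH^2}$. Tolerating optimization errors of this size thus widens the identified set from length at most $3$ to length at least $cH$.

## 4 Limits of Finite Sample Inference

### 4.1 A Lower Bound for Every Valid Interval

A valid interval must allow for $\phi_1$ until the data can rule it out. The standard two-point method (see Tsybakov, 2009) makes this quantitative.

**Theorem 4.** *In Case I or II, let $H\ge H_0$ and take $c$ and $\phi_0$ from Theorem 1. For every $N$ and every valid interval $\hat I$,*

$$
\mathbb E_{\phi_0}\big[e(\hat I,\phi_0)\big]\ \ge\ \frac{cH}{8}\,\min\Big\{1,\ \frac{2^{cH^2}}{\sqrt N}\Big\}.
$$

*If $N\le2^{cH^2}$, then under $\phi_0$ the length of $\hat I$ is at least $cH$ with probability at least $1-2\delta-2^{-cH^2/2}$.*

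*Proof.* Put $\eta=2^{-cH^2}$. Choose $\mu_1\in I(\phi_1)$ at distance at least $cH$ from $I(\phi_0)$, and let $\mu_0$ be the nearest point of $I(\phi_0)$. For $\theta\in[0,1]$, set

$$
\phi_\theta=(1-\theta)\phi_0+\theta\phi_1,\qquad\mu_\theta=(1-\theta)\mu_0+\theta\mu_1.
$$

Mixing equilibria shows that $\mu_\theta\in I(\phi_\theta)$. The distance from $\mu_\theta$ to $I(\phi_0)$ is at least $\theta cH$.

The Kullback–Leibler divergence of $\phi_\theta$ from $\phi_0$ is at most $\sum(\phi_\theta-\phi_0)^2/\phi_0\le\theta^2\eta^2$. By Pinsker's inequality, the total variation distance between the two laws of the sample is at most $\theta\eta\sqrt N$. Validity at $\phi_\theta$ then gives

$$
\Pr\nolimits_{\phi_0}[\mu_\theta\in\hat I]\ge1-\delta-\theta\eta\sqrt N .
$$

For the first claim, take $\theta=\min\{1,1/(4\eta\sqrt N)\}$, so that this probability is at least $1/2$. For the second, take $\theta=1$ and use also that $\hat I$ contains $\mu_0$ with probability at least $1-\delta$. ∎

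**Remark 2 (Binary values).** Every equilibrium above can be realized with $v\in\{0,H\}$. Theorem 4 therefore holds even if the value distribution is known to lie in this one-parameter family.

### 4.2 The Excess of the STZ Interval

Let $\phi_N$ be the empirical distribution, and put

$$
\sigma_N=2H\sqrt{\frac{\log(4n(H+1)^2/\delta)}{N}},\qquad\epsilon_N=2H\sqrt{\frac{\log(4/\delta)}{N}}.
$$

Consider the functions $m:B^n\to[0,H]$ for which $(\phi_N,\phi_Nm)$ violates each constraint (1) by at most $\sigma_N$. Let $L^N$ and $U^N$ be the least and greatest values of $\sum\phi_Nm$ over these functions. STZ (Section 5.1.1) prove that $[L^N-\epsilon_N,\,U^N+\epsilon_N]$ contains $I(\phi)$ with probability at least $1-\delta$. Let $\hat I_{\rm STZ}$ be this interval intersected with $[0,H]$, or the empty set if no such $m$ exists. It is valid.

Write (1) as $\mathsf Ay\le\mathsf r(\phi)$. The matrix $\mathsf A$ does not depend on $\phi$. It has $R=nH(H+1)$ rows, indexed by $(i,b,a)$ with $a\ne b$, and its entries are

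$$
\mathbf 1\{b_i=b\}\,\big(w_i(a,\mathbf b_{-i})-w_i(\mathbf b)\big).
$$

In this subsection, rows and columns are those of $\mathsf A$. Let $\kappa$ be the largest absolute entry of the inverse of any nonsingular square submatrix of $\mathsf A$. The next lemma is a standard sensitivity bound.

**Lemma 5.** *Let $\phi\in\Phi$ and $\xi\ge0$. If $0\le y\le H\phi$ and $\mathsf Ay\le\mathsf r(\phi)+\xi\mathbf 1$, then $\operatorname{dist}(\sum y,I(\phi))\le R^2\kappa\,\xi$.*

*Proof.* By duality, $U(\phi)$ is the minimum of $\mathsf r(\phi)\cdot\lambda+H\phi\cdot\nu$ subject to $\mathsf A^\top\lambda+\nu-\nu'=\mathbf 1$ and $\lambda,\nu,\nu'\ge0$. Take a basic optimal solution. Delete the equations in which a coordinate of $\nu$ or $\nu'$ is basic. What remains is a nonsingular square system for the basic coordinates of $\lambda$, with right-hand side $\mathbf 1$. Hence $\|\lambda\|_1\le R^2\kappa$, and

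$$
\textstyle\sum y=\lambda\cdot\mathsf Ay+\nu\cdot y-\nu'\cdot y\le U(\phi)+\xi\|\lambda\|_1 .
$$

Replacing the objective $\mathbf 1$ by $-\mathbf 1$ gives the bound at $L(\phi)$. ∎

The nested structure of deviations in an auction lets us bound $\kappa$.

**Theorem 6.** *For either tie-breaking rule and every $n\ge2$, there is a constant $C=C(n,\delta)$ such that, for all $H,N\ge1$,*

$$
\sup_{\phi\in\Phi}\mathbb E_\phi\big[e(\hat I_{\rm STZ},\phi)\big]\ \le\ H\min\Big\{1,\ \frac{2^{CH^2}}{\sqrt N}\Big\}.
$$

*With two bidders and priority tie-breaking, the left side is also at most $CH^6/\sqrt N$.*

*Proof.* The excess never exceeds $H$. Let $\Delta=\|\phi_N-\phi\|_1$, so that $\mathbb E\Delta\le\sqrt{(H+1)^n/N}$ by the Cauchy–Schwarz inequality.

Suppose that $m$ is feasible in the sample program. Then $y=\phi m$ violates each population constraint by at most $\sigma_N+2H\Delta$, and $|\sum\phi m-\sum\phi_Nm|\le H\Delta$. Lemma 5 gives

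$$
e(\hat I_{\rm STZ},\phi)\le\epsilon_N+H\Delta+R^2\kappa\,(\sigma_N+2H\Delta). \tag{5}
$$

Take a $k\times k$ submatrix of $\mathsf A$. For each type $(i,b)$, order its selected rows with $a>b$ by distance from $b$. Replace each row after the first by its difference from the preceding one. Do the same for $a<b$. These operations preserve the determinant.

The function $w_i$ is monotone in bidder $i$'s own bid and takes values in $[0,1]$. In any column, the new entries of one type therefore have absolute values summing to at most one. Each column meets at most $n$ types. By Hadamard's inequality, the determinant has absolute value at most $n^k$.

All entries of $\mathsf A$ are multiples of $1/n!$, so a nonzero determinant has absolute value at least $(n!)^{-k}$. Cramer's rule gives $\kappa\le(n\cdot n!)^R$. Substituting in (5) proves the first claim.

Now take $n=2$ with priority tie-breaking. The row of an upward deviation is the indicator of a set of profiles at which the type loses. These sets are nested for a given type. They are disjoint across types, because each profile has exactly one loser. They thus form a laminar family, meaning that any two are nested or disjoint.

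Each profile also has exactly one winner. So the rows of downward deviations are, up to sign, the indicators of a second laminar family. The incidence matrix of a union of two laminar families is totally unimodular (Edmonds, 1970; Schrijver, 2003, Chapter 41). Hence $\kappa\le1$, and (5) proves the second claim. ∎

Solving Theorems 4 and 6 for $N$, with $\varepsilon<c/8$, gives the table in the Introduction.

## 5 Conclusion

In first-price common value auctions with unrestricted information, sharp bounds are easy to compute from the bid distribution but can be very hard to learn from bids. With uniform tie-breaking, or with priority tie-breaking and at least three bidders, the worst-case sample size is $2^{\Theta(H^2)}$ for a fixed number of bidders. Refinements of the STZ interval can improve only the constant in this exponent, as long as they remain uniformly valid.

The lower bound is a worst-case and asymptotic statement. We have not optimized constants, and the proof needs $H$ of order $10^7$. It gives no numerical conclusion for the grids used by STZ, and it does not cover their parametric families. It does show that, in Cases I and II, a polynomial guarantee for the sharp bounds must come from further restrictions on values, information or bids.

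## Appendix A: Proofs of the Construction Lemmas

### A.1 Proof of Lemma 2

Let $f(a)$ be the payoff from the original cells. Then $|f|\le F$, and $f(a)=0$ for $a\le r$. Put $t_0=r$ and $Q_0=M$, and define

$$
Q_j=\frac{M(H-r)+u^*-f(t_j)}{H-t_j}\qquad(1\le j\le m).
$$

Since $t_j\le0.6H+1$, we have $Q_j\le3M$. By induction on $j\ge0$, we have $Q_j\ge M$ and

$$
Q_{j+1}(H-t_{j+1})\ge Q_j(H-t_j)-2F\ge Q_j(H-t_{j+1})+5M-2F .
$$

Hence $Q_{j+1}-Q_j\ge28F/H\ge W$. Give pad $j$ the mass $Q_j-Q_{j-1}$.

Winning the cell at $r$ and the first $j$ pads at price $a$ yields

$$
\ell_j(a)=Q_j(H-a)-M(H-r).
$$

Thus $u(t_j)=f(t_j)+\ell_j(t_j)=u^*$ for $j\ge1$, and $\ell_j(t_j)\le u^*+F$ for all $j\ge0$. Clearly $u(a)=0$ for $a\le r$.

Now let $a>r$ differ from every $t_j$, and let $j$ be the largest index with $t_j<a$. Unless we are in Case I with $a=q_{j+1}$,

$$
u(a)=f(a)+\ell_j(a)\le u^*+2F-M\le u^*-F .
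$$

In Case I with $a=q_{j+1}$, we have $a-t_j\ge4$ and $t_{j+1}=a+1$. Therefore

$$
u(a)=f(a)+\tfrac12\big(\ell_j(a)+\ell_{j+1}(a)\big)\le u^*+2F+\tfrac12(-4M+3M)=u^*-F .\qquad∎
$$

### A.2 Proof of Lemma 3

Put $\Gamma=u^*-u(a_0)$, so that $(x-a_0)W\le\Gamma\le2HW$. Define

$$
\rho=\frac{2\big(\Gamma+(x-a_0)W\big)}{(x-a_0)(H-x)} .
$$

Then $\rho\ge4W/(H-x)$. Also $\rho=O(W/H)$, because $x-a_0\ge2g$.

Both $a_0$ and $x$ are odd. A bid $a\in[a_0,x]$ therefore wins at most $(a-a_0)/2$ rungs, counted with the weights $\chi$, and equality holds at $a=x$. After the rungs are added,

$$
u(a)\le u^*-\Gamma-(a-a_0)W+\tfrac\rho2(a-a_0)(H-a)\qquad(a_0\le a\le x).
$$

At $a=x$ both sides equal $u^*$. Since $x-a_0\le(H-x)/2$, the derivative of the right side on $[a_0,x]$ is at least

$$
-W+\tfrac\rho2(H-2x+a_0)\ge-W+\tfrac\rho4(H-x)\ge0 .
$$

Hence $u(a)\le u^*$ on $[a_0,x]$. Bids above $x$ win nothing more and pay more. Bids up to $a_0$ win no rung. ∎
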